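# A short proof of posterior propriety for the Bayesian quantile smoothing spline with non-degenerate data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cai and Sun (2021) gave sufficient conditions for posterior propriety in a Bayesian quantile smoothing spline whose scale parameter has the improper prior $\sigma^{-a-1}$, $a\ge0$. We derive both parts of their main theorem from one bound on the marginal likelihood, obtained from the triangle inequality. No scale mixture or result for normal errors is needed. The second part, which concerns improper priors on the smoothing parameter, is proved exactly as stated. The first part asserts that, with more than $2+a$ knots, every proper prior on the smoothing parameter gives a proper posterior. We prove it outside an explicit Lebesgue-null set of collinear or tied data, and show that it is false at every point of that set. The same method treats the necessary condition and conjugate priors, with corresponding corrections for degenerate data.

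## 1. Introduction

Quantile regression (Koenker & Bassett, 1978) estimates the $p$th conditional quantile of a response, $0<p<1$, by minimising the check loss
$$
\rho_p(e)=\max\{pe,(p-1)e\}.
$$
Yu and Moyeed (2001) turned this loss into a likelihood through the asymmetric Laplace density $p(1-p)\sigma\exp\{-\sigma\rho_p(e)\}$. For curve fitting, Thompson et al. (2010) paired that likelihood with a cubic smoothing spline prior and kept $\sigma$ fixed. Cai and Sun (2021) let $\sigma$ be unknown and gave it an objective prior. The priors on the curve and on the scale are then both improper, so the existence of the posterior has to be proved.

For normal errors, this question was studied by Hobert and Casella (1996) for mixed models, and by Speckman and Sun (2003), Sun and Speckman (2008) and Tong et al. (2018) for smoothing splines. Rubio and Steel (2018) treated mixed models with non-normal and asymmetric errors. Their theorems for uncensored data require a response outside the column space of the full design, and a proper random-effects distribution that does not involve the error scale. In the present model the first requirement fails whenever each knot carries one observation, and the prior on the curve depends on $\sigma$.

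The only proof we know for the present model is that of Cai and Sun (2021, Theorem 2.2). For a proper prior on the smoothing parameter, it diagonalises the penalty and arrives at a product of expectations $E\exp(-t|Z-\mu|)$ with $Z$ normal. These are bounded in two different ways, one for the invariant prior on $\sigma$ and one for the other powers, using the scale mixture of Andrews and Mallows (1974). Replicated data need a further reduction. For an improper prior on the smoothing parameter, the proof passes to a theorem on conjugate priors, which in turn rests on Speckman and Sun (2003).

We replace these steps by one observation. Once the quadratic penalty is bounded below by a linear one, the likelihood and the prior are both exponential kernels, with rates $\sigma$ and $t$, say. Their overlap is governed by the smaller rate $s=\min(\sigma,t)$, and both parts of the theorem reduce to gamma integrals.

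Several elementary ingredients are shared with Cai and Sun (2021): comparing the check loss with the Euclidean norm, separating the within-knot sum of squares and the null space of the penalty, and removing the smoothing parameter by rescaling $\sigma$. Our use of the triangle inequality is the usual device for convolutions of exponentially decaying functions. What we add is the bound in terms of $s$ and the fact that it suffices for the whole theorem.

Section 2 states the model, the main theorem and two companion results. Section 3 covers unobserved knots, and Section 4 gives closing comments. The complete proof of the main theorem is Appendix 1, which uses none of the later appendices.

## 2. Bayesian quantile smoothing spline

### 2.1. Prior specification and posterior propriety

Let $x_1<\dots<x_n$ be the knots, $n\ge3$, and put $d=n-2$. At $x_i$ we observe $y_{i1},\dots,y_{iw_i}$, where $w_i\ge1$ and $N=\sum_iw_i$. Let $z\in\mathbb R^n$ contain the values of the curve at the knots, and let $C=\operatorname{diag}(1_{w_1},\dots,1_{w_n})$. With $\rho_p$ summed over the coordinates of a vector, the likelihood is
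$$
p(y\mid z,\sigma)\propto\sigma^N\exp\{-\sigma\rho_p(y-Cz)\}.\tag{1}
$$
The curve has the partially informative normal prior
$$
\pi(z\mid\delta)\propto\delta^{-d/2}\exp\Big(-\frac{z'Az}{2\delta}\Big),\tag{2}
$$
where $A$ is the cubic spline penalty matrix. We use only that $A$ is symmetric and positive semi-definite, with null space spanned by $1_n$ and $(x_1,\dots,x_n)'$. The scale $\sigma$ and the smoothing parameter $\eta=1/(2\sigma\delta)$ have the prior
$$
\pi(\sigma,\eta)\propto\sigma^{-a-1}h(\eta),\qquad\sigma,\eta>0,\tag{3}
$$
where $a\ge0$, and $h\ge0$ is measurable and not almost everywhere zero. The invariant prior on $\sigma$ is the case $a=0$.

Let $\bar y\in\mathbb R^n$ be the vector of knot means, $P$ the orthogonal projection onto the range of $A$, and $\|\cdot\|$ the Euclidean norm. The data enter our conditions through
$$
\mathrm{SSE}=\sum_{i,j}(y_{ij}-\bar y_i)^2,\qquad r=\|P\bar y\|.
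$$
Thus $r=0$ exactly when the points $(x_i,\bar y_i)$ lie on a straight line. We call the data *non-degenerate* if
$$
\mathrm{SSE}>0,\qquad\text{or}\qquad r>0\ \text{ and }\ N\le n+a.\tag{4}
$$
This holds for Lebesgue-almost every $y$. Indeed, if $N>n$, then $\mathrm{SSE}=0$ defines a proper subspace, and if $N=n$, then (4) excludes only exactly collinear data.

The main result is Theorem 2.2 of Cai and Sun (2021), with (4) made explicit in part (a).

**Theorem 2.1.** *Consider the likelihood (1) with the priors (2) and (3).*

*(a) If the data satisfy (4), $h$ is proper and $n>2+a$, then the posterior of $(z,\sigma,\eta)$ is proper.*

*(b) Suppose that $\mathrm{SSE}>0$ and that, for some $L,b>0$, we have $h(\eta)\le L\eta^{-1-b}$ for all $\eta>0$. If $n>2+2b$ and $N>2+a+b$, then the posterior of $(z,\sigma,\eta)$ is proper.*

Condition (4) is absent from the original statement, but the original proof relies on it. That paper identifies $\mathrm{SSE}=0$ with $N=n$, and its bounds (A21) and (A25) are not integrable when $r=0$. The next two results show that (4) cannot be weakened.

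**Theorem 2.2 (Necessary condition).** *Suppose that $\mathrm{SSE}=0$ and that the posterior under (1)–(3) is proper. Then $N>2+a$ and*
$$
\int_0^1\eta^{a-(N-n)}h(\eta)\,d\eta+\int_1^\infty h(\eta)\,d\eta<\infty.\tag{5}
$$
*If in addition $r=0$, then*
$$
\int_0^\infty\eta^{N-2-a}h(\eta)\,d\eta<\infty.\tag{6}
$$

For $N=n$, the first assertion is Theorem 2.3 of Cai and Sun (2021).

**Corollary 2.1.** *Let $n>2+a$. The posterior under (1)–(3) is proper for every proper $h$ if and only if the data satisfy (4).*

Theorem 2.1(a) therefore establishes the original assertion for every data set for which it is true.

**Remark 2.1.** The exceptions also occur under the prior that Cai and Sun recommend, namely $a=0$ and $h(\eta)=c_0/(c_0+\eta)^2$ with $c_0>0$. Three knots with one response each, all equal to zero, violate (6). Three knots with responses $\{0\}$, $\{1\}$ and $\{0,0\}$ violate (5). In both examples $h$ is proper and $n>2+a$, yet the posterior is improper. That probability-zero samples can destroy a posterior is a known phenomenon; see Fernández and Steel (1998).

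### 2.2. Conjugate priors

In place of (3) one may take
$$
\pi(\sigma,\delta)\propto\sigma^{a_0-1}e^{-b_0\sigma}\,\delta^{-a_1-1}e^{-b_1/\delta},\qquad a_0,a_1\in\mathbb R,\quad b_0,b_1\ge0.\tag{7}
$$
Theorem 2.1 of Cai and Sun (2021) uses the following conditions.

*Condition A.* Either (A1) $b_1>0$ and $N-2+a_0>0$, or (A2) $b_1=0$ and $a_1<0$.

*Condition B.* Either (B1) $\mathrm{SSE}+2b_0>0$ and $n-2+2a_1>0$, or (B2) $\mathrm{SSE}+2b_0=0$ and $N-n+a_0<0$.

*Condition C.* $N-2+a_0+2a_1>0$.

Our bound gives their conclusion directly, apart from one degenerate case in which it fails.

**Theorem 2.3.** *Assume Conditions A, B and C. The posterior under (1), (2) and (7) is proper if and only if at least one of $b_0$, $b_1$, $\mathrm{SSE}$ and $r$ is positive.*

## 3. Smoothing spline with unobserved knots

Suppose that $k$ further distinct knots carry no observations. The curve values $\tilde z$ at these knots become parameters, and $(z,\tilde z)$ receives the prior (2) for all $n+k$ knots. Integrating out $\tilde z$, as in Theorem 3.1 of Cai and Sun (2021), leaves a penalty with the properties used above.

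**Theorem 3.1.** *If at least three knots are observed, the results of Section 2 remain valid with unobserved knots, where $n$, $N$, $\mathrm{SSE}$ and $r$ refer to the observed knots only.*

## 4. Comments

All the sufficient conditions in this paper come from Lemma A.1. The lemma also explains condition (4). Variation within knots gives exponential decay in $\sigma$, which absorbs any power of $\sigma$. Departure from a straight line gives decay only in $\min(\sigma,t)$, so the remaining factor $\sigma^{N-n-a}$ must not grow. For exactly collinear data there is no exponential decay at all.

We have considered a single smoothing parameter. Additive models involve several rates and are not covered by these results.

## References

Andrews, D. F., & Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society, Series B*, 36, 99–102.

Cai, Z., & Sun, D. (2021). Bayesian analysis for quantile smoothing spline. *Statistical Theory and Related Fields*, 5, 346–364.

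Fernández, C., & Steel, M. F. J. (1998). On the dangers of modelling through continuous distributions: A Bayesian perspective. In J. M. Bernardo, J. O. Berger, A. P. Dawid, & A. F. M. Smith (Eds.), *Bayesian Statistics 6*. Oxford University Press.

Hobert, J. P., & Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association*, 91, 1461–1473.

Koenker, R., & Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Rubio, F. J., & Steel, M. F. J. (2018). Flexible linear mixed models with improper priors for longitudinal and survival data. *Electronic Journal of Statistics*, 12, 572–598. arXiv:1609.05684.

Speckman, P. L., & Sun, D. (2003). Fully Bayesian spline smoothing and intrinsic autoregressive priors. *Biometrika*, 90, 289–302.

Sun, D., & Speckman, P. L. (2008). Bayesian hierarchical linear mixed models for additive smoothing splines. *Annals of the Institute of Statistical Mathematics*, 60, 499–517.

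Thompson, P., Cai, Y., Moyeed, R., Reeve, D., & Stander, J. (2010). Bayesian nonparametric quantile regression using splines. *Computational Statistics and Data Analysis*, 54, 1138–1150.

Tong, X., He, Z. C., & Sun, D. (2018). Estimating Chinese Treasury yield curves with Bayesian smoothing splines. *Econometrics and Statistics*, 8, 94–124.

Yu, K., & Moyeed, R. A. (2001). Bayesian quantile regression. *Statistics & Probability Letters*, 54, 437–447.

## Appendix 1. Proof of Theorem 2.1

We write $\lesssim$ for an inequality up to a positive constant that does not depend on $\sigma$, $t$ or $\eta$. All integrands are nonnegative, so the order of integration is immaterial. Put $t=(2\delta)^{-1/2}=\sqrt{\sigma\eta}$ and
$$
M(\sigma,t)=\sigma^Nt^d\int_{\mathbb R^n}e^{-\sigma\rho_p(y-Cz)-t^2z'Az}\,dz,\qquad
m(\eta)=\int_0^\infty\sigma^{-a}M(\sigma,\sqrt{\sigma\eta})\,\frac{d\sigma}{\sigma}.
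$$
The posterior is proper exactly when $\int_0^\infty m(\eta)h(\eta)\,d\eta<\infty$.

**Lemma A.1.** *There is $c>0$ such that, for all $\sigma,t>0$ and with $s=\min(\sigma,t)$,*
$$
M(\sigma,t)\lesssim\sigma^{N-n}s^d\,e^{-c(\sigma\sqrt{\mathrm{SSE}}+rs)}.
$$

**Proof.** Use the orthogonal coordinates $u=Pz$ and $v=(I-P)(z-\bar y)$, of dimensions $d$ and $2$, and put $u_0=P\bar y$. Then
$$
\|y-Cz\|^2=\mathrm{SSE}+\sum_iw_i(z_i-\bar y_i)^2\ge\mathrm{SSE}+\|v\|^2+\|u-u_0\|^2.
$$
We also have $\rho_p(\cdot)\ge\min(p,1-p)\|\cdot\|$. If $\lambda$ is the least positive eigenvalue of $A$, then $t^2z'Az\ge\lambda t^2\|u\|^2\ge\sqrt\lambda\,t\|u\|-1$. Hence, with $2c=\min(p,1-p,\sqrt\lambda)/\sqrt3$,
$$
\sigma\rho_p(y-Cz)+t^2z'Az\ge2c\big\{\sigma\sqrt{\mathrm{SSE}}+\sigma\|v\|+F(u)\big\}-1,
\qquad F(u)=\sigma\|u-u_0\|+t\|u\|.
$$
The triangle inequality gives $F(u)\ge s\|u_0\|=rs$. Keeping only the term with the larger rate $S=\max(\sigma,t)$ gives $F(u)\ge S\|u-u_*\|$, where $u_*=u_0$ if $\sigma\ge t$ and $u_*=0$ otherwise. Thus $2F(u)\ge rs+S\|u-u_*\|$, and
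$$
M(\sigma,t)\lesssim\sigma^Nt^d\,e^{-c(\sigma\sqrt{\mathrm{SSE}}+rs)}\int e^{-c\sigma\|v\|}\,dv\int e^{-cS\|u-u_*\|}\,du.
$$
By scaling, the two integrals are constant multiples of $\sigma^{-2}$ and $S^{-d}$. Since $t/S=s/\sigma$, we have $\sigma^{N-2}(t/S)^d=\sigma^{N-n}s^d$. ∎

**Proof of (a).** Because $s\le\sigma$, the lemma gives
$$
\sigma^{-a}M(\sigma,t)\lesssim g(s),\qquad g(\xi)=\xi^\gamma e^{-\kappa\xi},
$$
with constants $\gamma,\kappa>0$ chosen as follows.

- If $\mathrm{SSE}>0$, take $\gamma=n-2-a$ and $\kappa=c\sqrt{\mathrm{SSE}}/2$. Here $\sigma^{N-n}e^{-\kappa\sigma}$ is bounded and $\sigma^{-a}e^{-\kappa\sigma}\le s^{-a}e^{-\kappa s}$.
- If $r>0$ and $N\le n+a$, take $\gamma=N-2-a$ and $\kappa=cr$. Here $\sigma^{N-n-a}\le s^{N-n-a}$.

Now $s$ equals either $\sigma$ or $\sqrt{\sigma\eta}$, so
$$
m(\eta)\lesssim\int_0^\infty\big\{g(\sigma)+g(\sqrt{\sigma\eta})\big\}\frac{d\sigma}{\sigma}
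=3\int_0^\infty g(\xi)\frac{d\xi}{\xi}=\frac{3\Gamma(\gamma)}{\kappa^\gamma}.
$$
Thus $m$ is bounded, and $\int mh<\infty$ for every proper $h$. ∎

**Proof of (b).** Integrate over $\eta$ first, splitting the range at $\eta=\sigma$. Since $0<b<d/2$,
$$
\int_0^\infty\min(\sigma,\sqrt{\sigma\eta})^d\,\eta^{-1-b}\,d\eta=\Big(\frac1{d/2-b}+\frac1b\Big)\sigma^{d-b}.
$$
The lemma, with $e^{-crs}\le1$, now gives
$$
\int_0^\infty m(\eta)h(\eta)\,d\eta\lesssim\int_0^\infty\sigma^{N-2-a-b}e^{-c\sigma\sqrt{\mathrm{SSE}}}\,\frac{d\sigma}{\sigma},
$$
which is finite because $N>2+a+b$ and $\mathrm{SSE}>0$. ∎

## Appendix 2. Proofs of Theorem 2.2 and Corollary 2.1

We keep the notation of Appendix 1.

**Lemma A.2.** *Let $\mathrm{SSE}=0$. Then $M(\sigma,t)\gtrsim\sigma^{N-n}s^d$ whenever $s\le1$. If $r=0$, this holds for all $\sigma,t>0$.*

**Proof.** In both cases $rs\le r$. Restrict the integral defining $M$ to the set where $\|v\|\le1/\sigma$ and $\|u-u_*\|\le1/S$. Its volume is a constant multiple of $\sigma^{-2}S^{-d}$, and on it
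$$
F(u)\le F(u_*)+(\sigma+t)/S\le rs+2\le r+2.
$$
Since $y=C\bar y$, we have $\rho_p(y-Cz)\le N(\|v\|+\|u-u_0\|)$. With $\Lambda$ the largest eigenvalue of $A$, it follows that
$$
\sigma\rho_p(y-Cz)+t^2z'Az\le N\{1+F(u)\}+\Lambda F(u)^2
$$
is bounded on this set, uniformly in $\sigma$ and $t$. Hence $M(\sigma,t)\gtrsim\sigma^{N-2}(t/S)^d=\sigma^{N-n}s^d$. ∎

**Proof of Theorem 2.2.** If $\sigma\le\min(1,\eta)$, then $s=\sigma\le1$. Lemma A.2 gives
$$
m(\eta)\gtrsim\int_0^{\min(1,\eta)}\sigma^{N-2-a}\,\frac{d\sigma}{\sigma}.\tag{8}
$$
This is infinite for every $\eta$ unless $N>2+a$. It also shows that $m(\eta)\gtrsim1$ for $\eta\ge1$.

If $\eta\le1$ and $1/(2\eta)\le\sigma\le1/\eta$, then $1/2\le s\le1$. So for $\eta\le1$,
$$
m(\eta)\gtrsim\int_{1/(2\eta)}^{1/\eta}\sigma^{N-n-a}\,\frac{d\sigma}{\sigma}\gtrsim\eta^{a-(N-n)}.
$$
These two lower bounds prove (5). If $r=0$, the upper limit in (8) may be replaced by $\eta$. Then $m(\eta)\gtrsim\eta^{N-2-a}$ for all $\eta>0$, which proves (6). ∎

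**Proof of Corollary 2.1.** Sufficiency is Theorem 2.1(a). If (4) fails, then $\mathrm{SSE}=0$, and either $N>n+a$ or $r=0$. In the first case, $h(\eta)=\eta^{N-n-a-1}1_{\{\eta<1\}}$ is integrable and violates (5). In the second case, $h(\eta)=\eta^{-(N-2-a)-1}1_{\{\eta>1\}}$ is integrable and violates (6). ∎

## Appendix 3. Proof of Theorem 2.3

Put $\alpha=N-n+a_0$, $\beta=2a_1$, $\gamma=\alpha+\beta+d$ and $\omega=b_0+c\sqrt{\mathrm{SSE}}$. Condition C says that $\gamma>0$. After the substitution $\delta=1/(2t^2)$, the normalising constant of the posterior is proportional to
$$
Z=\iint\sigma^{a_0}t^\beta e^{-b_0\sigma-2b_1t^2}M(\sigma,t)\,\frac{d\sigma}{\sigma}\frac{dt}{t}
\lesssim\iint\sigma^\alpha t^\beta s^d\,e^{-\omega\sigma-2b_1t^2-crs}\,\frac{d\sigma}{\sigma}\frac{dt}{t},
$$
where the inequality is Lemma A.1.

Suppose that $b_0$, $b_1$, $\mathrm{SSE}$ and $r$ are not all zero. Condition A controls the region $\sigma\le t$, and Condition B the region $t\le\sigma$. In each case below, we discard the exponential factors in the inner variable and integrate the remaining power.

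| Case | Inner integral | Converges because | Remaining integral |
|---|---|---|---|
| (A1) | $\sigma\in(0,t)$ | $\alpha+d>0$ | $\int_0^\infty t^{\gamma-1}e^{-2b_1t^2}\,dt$ |
| (A2) | $t\in(\sigma,\infty)$ | $\beta<0$ | $\int_0^\infty\sigma^{\gamma-1}e^{-(\omega+cr)\sigma}\,d\sigma$ |
| (B1) | $t\in(0,\sigma)$ | $\beta+d>0$ | $\int_0^\infty\sigma^{\gamma-1}e^{-\omega\sigma}\,d\sigma$ |
| (B2) | $\sigma\in(t,\infty)$ | $\alpha<0$ | $\int_0^\infty t^{\gamma-1}e^{-2b_1t^2-crt}\,dt$ |

In (A1) we have $b_1>0$, and in (B1) we have $\omega>0$. In (A2), $b_1=0$ forces $\omega+cr>0$. In (B2), $b_0=\mathrm{SSE}=0$ forces $b_1+r>0$. Each remaining integral is therefore finite, and $Z<\infty$.

If all four quantities vanish, Lemma A.2 on the region $\sigma\le t\le2\sigma$ gives $Z\gtrsim\int_0^\infty\sigma^{\gamma-1}\,d\sigma=\infty$. ∎

## Appendix 4. Proof of Theorem 3.1

Let $Q(z,\tilde z)$ be the penalty on all $n+k$ knots. It is a nonnegative quadratic form that vanishes exactly on the values of affine functions. An affine function that is zero at all observed knots is identically zero, so $Q(0,\cdot)$ is positive definite. Completing the square gives
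$$
\int_{\mathbb R^k}\delta^{-(n+k-2)/2}e^{-Q(z,\tilde z)/(2\delta)}\,d\tilde z\propto\delta^{-(n-2)/2}e^{-z'A_*z/(2\delta)},
\qquad z'A_*z=\min_{\tilde z}Q(z,\tilde z).
$$
The symmetric matrix $A_*$ is positive semi-definite, and $z'A_*z=0$ exactly when $z$ consists of the values of an affine function at the observed knots. Since the likelihood does not involve $\tilde z$, this is the model of Section 2 with $A=A_*$. ∎
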